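# Influence Maximization with Negative Opinions When the Quality Factor Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the independent cascade model with negative opinions of Chen et al. (2011), the best seeds depend on a quality factor $q$. The *qs-ratio* of a seed set is its worst loss against the optimum as $q$ ranges over $[c,1]$. Chen et al. showed that every graph with $n$ nodes has a set of $k$ seeds with qs-ratio at most $\sqrt{n/(ck)}$. They gave a matching lower bound, for fixed $c$, for sets that are optimal under some value of $q$. We show that other seed sets do much better, and we determine the best possible guarantee up to absolute constants for all $n$, $k$ and $c$. With $\Gamma=2+(1-c)n/k$, it is $\Theta(k\,\Gamma^{1/(k+1)})$ if $k\le\ln\Gamma$, and $\Theta(\log\Gamma)$ otherwise. Thus two seeds reduce the loss from $\sqrt n$ to $O(n^{1/3})$, and logarithmically many seeds make it logarithmic. A randomized polynomial-time algorithm attains these bounds, and the lower bounds hold on forests. For the restricted seed sets of Chen et al., we prove that the worst-case ratio is $\Theta(\sqrt\Gamma)$ uniformly in $c$, and we find its exact leading constant when $k=1$.

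**keywords:** influence maximization; negative opinions; quality sensitivity; robust optimization

## 1 Introduction

A company that promotes a product by word of mouth may have to choose its first customers before it knows how well the product will be received. In the *independent cascade model with negative opinions* (IC-N) of Chen et al. [1], the reception is described by a quality factor $q$. A customer is satisfied with probability $q$, and otherwise spreads a negative opinion. Long chains of recommendations are valuable when $q$ is close to 1 and nearly worthless when it is not. It is therefore natural to ask how much is lost by using one seed set for all $q\in[c,1]$.

Chen et al. measure this loss by the quality sensitivity ratio $qsr(S)$ of the seed set $S$. Their Theorem 3.1 finds, in every graph, a set of $k$ seeds with $qsr(S)\le\sqrt{n/(ck)}$. This set is obtained by guessing one value of $q$ and optimizing for it. Among sets obtained in this way, the order $\sqrt{n/k}$ is best possible for fixed $c$.

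In this paper, we show that for $k\ge2$ the square root is the price of committing to one guess, and we determine what not knowing $q$ really costs. Throughout, $1\le k\le n$ and $0<c<1$ are arbitrary, and
$$\Gamma=2+(1-c)\frac nk,\qquad m=\min\{k,\lceil\ln\Gamma\rceil\},\qquad \Lambda=m\,\Gamma^{1/(m+1)}.$$
The constants in our asymptotic notation are absolute.

First, we prove our main result (Theorem 4.1). **Every influence graph has a set of $k$ seeds with $qsr(S)\le8\Lambda$, and there are forests in which every set of $k$ seeds has $qsr(S)=\Omega(\Lambda)$.** For fixed $c$, the comparison is as follows.

| Number of seeds | Guarantee of [1] | Optimal guarantee |
|---|---|---|
| $k=1$ | $O(n^{1/2})$ | $\Theta(n^{1/2})$ |
| $k=2$ | $O(n^{1/2})$ | $\Theta(n^{1/3})$ |
| $k\le\ln\Gamma$ | $O(\sqrt{n/k})$ | $\Theta(k\,(n/k)^{1/(k+1)})$ |
| $k\ge\ln\Gamma$ | $O(\sqrt{n/k})$ | $\Theta(\log(2+n/k))$ |

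The set uses no extra seeds and is compared with the best $k$ seeds for each $q$.

Second, we sharpen the theorem of [1] in its own setting, where $S$ must be optimal for some $q$ (Theorem 3.1). The worst-case ratio is $\Theta(\sqrt\Gamma)$, and it never exceeds $\sqrt{n/k}$. For fixed $c$ this changes only the constant, but the bound of [1] diverges as $c\to0$ and does not record the gain as $c\to1$. For $k=1$ and fixed $c\le1/2$, the worst case is $(1/2+o(1))\sqrt n$. Our construction also repairs a gap, caused by ties, in the lower-bound example printed in [1].

Finally, we give a randomized polynomial-time algorithm that finds $k$ seeds with $qsr(S)=O(\Lambda)$ with high probability (Theorem 5.1).

**1.1 Related work** Influence maximization was posed as a discrete optimization problem by Kempe, Kleinberg and Tardos [8]. The IC-N model, its distance formula, its submodularity and the qs-ratio are due to [1], which is the closest work. We know of no later improvement of its sensitivity bound.

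He and Kempe [7] define robust influence maximization for a general family of influence functions. For our family, their objective is $1/qsr(S)$. They prove strong hardness in general and give a bicriteria algorithm that uses extra seeds. Chen, Lucier, Singer and Syrgkanis [3] optimize over distributions of seed sets, and Chen et al. [2] treat uncertain edge probabilities. The algorithms of [7, 3] compete with the best robust solution. Our question is how good that solution is. Cohen et al. [4] study influence that decays with distance, which includes the exponential decay arising here. Their maximization algorithm takes the decay function as input.

Three ideas that we use are known. Covering a monotone family of objectives by solutions whose values form a geometric sequence is standard for solution portfolios; see Gupta, Moondra and Singh [5]. Cutting a percolation cluster at a sphere goes back to Hammersley [6]. Hitting long paths with random nodes is familiar from Ullman and Yannakakis [10]. The portfolio idea together with submodularity gives a logarithmic upper bound for large $k$ fairly directly. The exponent $1/(k+1)$, the dependence on $c$, and the matching lower bounds need further arguments.

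## 2 The Model and Its Sensitivity Ratios

An *influence graph* $G=(V,E,p)$ is a directed graph on $n$ nodes with a probability $p(e)$ on each edge. In the IC-N model, activation spreads from a seed set $S$ as in the independent cascade model. A seed, or a node activated by a positive node, becomes positive with probability $q$ and negative otherwise. A node activated by a negative node becomes negative. Simultaneous attempts are ordered at random. The expected number of positive nodes is $\sigma(S,q)$.

Let $L$ be the random *live graph* that keeps each edge $e$ independently with probability $p(e)$. Let $d_L(S,v)$ be the distance from $S$ to $v$ in $L$, and put $q^\infty=0$. By [1, Lemmas 2.1 and 2.2], $\sigma(S,q)=q\cdot g(S,q)$, where
$$g(S,q)=\mathrm E\sum_{v\in V}q^{d_L(S,v)}.$$
The function $g(\cdot,q)$ is monotone and submodular, and $g(\emptyset,q)=0$ [1, Theorem 2.1]. Also, $g(S,\cdot)$ is continuous and nondecreasing, and $|S|\le g(S,q)\le n$. We write $g(v,q)$ for $g(\{v\},q)$ and put
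$$f_s(q)=\max_{|S|=s}g(S,q).$$
A set of $k$ seeds is *optimal for $q$* if it attains $f_k(q)$. The factor $q$ cancels in the qs-ratio, so
$$qsr(S)=\max_{q\in[c,1]}\frac{f_k(q)}{g(S,q)}.$$
The ratio $qsr_{G,k}$ of [1] is the minimum of $qsr(S)$ over the sets that are optimal for some $q\in[c,1]$. The *unrestricted sensitivity ratio* $usr_{G,k}$ is the minimum of $qsr(S)$ over all sets of $k$ seeds.

**2.1 Properties of the model** We use the following *averaging fact*. If $\varphi$ is monotone and submodular with $\varphi(\emptyset)=0$, and $j\le|Y|$, then some $j$-subset of $Y$ has value at least $(j/|Y|)\varphi(Y)$. This holds because the increments in a greedy ordering of $Y$ are nonincreasing. In particular, $f_k\le(k/s)f_s$ for $s\le k$.

The first lemma limits how fast the optimum can grow with the quality.

**LEMMA 2.1.** *For $1\le s\le n$ and $0<z<1$, we have $f_s(1)\le\big(2+(1-z)n/s\big)f_s(z)$.*

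*Proof.* Let $A$ attain $f_s(1)$, let $U$ be a uniformly random $s$-subset of $V$, and put $\pi=s/n$. Fix $L$ and a node $v$ with $d=d_L(A,v)<\infty$. For $r\le d$, the set $U$ misses the last $r+1$ nodes of a shortest path from $A$ to $v$ with probability at most $(1-\pi)^{r+1}$. Comparison with a geometric random variable gives
$$\mathrm E_U\,z^{d_L(U,v)}\ge\sum_{r=0}^d\pi(1-\pi)^rz^r\ge\frac{1-z^d}{z+(1-z)/\pi}.$$
Hence $1\le z^d+(1+(1-z)/\pi)\,\mathrm E_U z^{d_L(U,v)}$. Sum over the nodes reachable from $A$ and take the expectation over $L$. This yields
$$f_s(1)\le g(A,z)+(1+(1-z)/\pi)\,\mathrm E_U\,g(U,z),$$
and both $g(A,z)$ and $g(U,z)$ are at most $f_s(z)$. □

The second lemma says that seeds with small spread at a low quality send their influence through a small frontier.

**LEMMA 2.2.** *Let $0<q<z\le1$.*

*(a) For every $B\subseteq V$ there is a random set $Z$ with $\mathrm E|Z|=(1-q)g(B,q)$ such that, for all $X\subseteq V$,*
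$$g(B\cup X,z)\le g(B,q)+\mathrm E\,g(Z\cup X,z).$$

*(b) For every node $v$, with $x=q/z$,*
$$g(v,z)\le\big(x+(1-x)f_1(z)\big)g(v,q)\le\big(1+(1-q)f_1(z)\big)g(v,q).$$

*Proof.* Let $Z_r$ and $I_r$ be the sets of nodes at distance exactly $r$ and less than $r$ from $B$ in $L$. Let $L_r$ be $L$ without the edges whose tail is in $I_r$. The event that $(I_r,Z_r)$ equals a given pair $(I,Z)$ depends only on edges with tail in $I$. So, conditioned on $(I_r,Z_r)$, the graph $L_r$ is distributed as a subgraph of a fresh live graph.

(a) Consider a shortest path from $B\cup X$ to a node $u\notin I_r$. If it meets $I_r$, the node after its last visit to $I_r$ lies in $Z_r$, and the rest of the path lies in $L_r$. Otherwise the whole path lies in $L_r$ and starts in $Z_r\cup X$. Thus $d_{L_r}(Z_r\cup X,u)\le d_L(B\cup X,u)$, and
$$g(B\cup X,z)\le\mathrm E|I_r|+\mathrm E\,g(Z_r\cup X,z).$$
Choose $r\ge0$ independently with probability $(1-q)q^r$, and let $Z=Z_r$. Since $g(B,q)=\sum_jq^j\mathrm E|Z_j|$, we have $\mathrm E|Z|=(1-q)g(B,q)$. The average of $\mathrm E|I_r|$ is $\sum_jq^{j+1}\mathrm E|Z_j|\le g(B,q)$.

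(b) Take $B=\{v\}$ and $a_r=z^r\mathrm E|Z_r|$. For $u\notin I_r$ we have $d_L(v,u)\ge r+d_{L_r}(Z_r,u)$. By subadditivity,
$$\sum_{j\ge r}a_j\le z^r\,\mathrm E\,g(Z_r,z)\le a_rf_1(z).$$
Multiply by $(1-x)x^r$ and sum over $r\ge0$. The result is $g(v,z)-x\,g(v,q)\le(1-x)f_1(z)g(v,q)$. The second inequality follows from $q\le x\le1$. □

## 3 Quality Sensitivity of Optimal Seed Sets

We begin with the ratio $qsr_{G,k}$ of [1]. The main step is to show that a set optimal for one quality cannot be too poor at lower qualities.

**LEMMA 3.1.** *Let $0<q<z<1$, and let $B$ be optimal for $z$. Then*
$$\frac{f_k(q)}{g(B,q)}\le\max\left\{\frac{12(1-q)f_k(z)}k,\ 1+\frac{6(1-q)}{1-z}\right\}.$$

*Proof.* For $k=1$, Lemma 2.2(b) bounds the ratio by $1+y$, where $y=(1-q)f_1(z)$. This suffices, because $1+y\le\max\{12y,7\}$.

Let $k\ge2$ and $b=g(B,q)$. If $(1-q)b\ge k/12$, the first bound follows from $f_k(q)\le f_k(z)$. So assume $(1-q)b<k/12$. Define
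$$\varphi(Y)=g(B\cup Y,z)-g(B,z),\qquad\Delta=\max_{|Y|\le k}\varphi(Y).$$
By averaging, there is a set $X$ with $|X|=\lfloor k/2\rfloor$ and $\varphi(X)\ge\Delta/3$. Also by averaging, $\varphi(Y)\le\Delta|Y|/k$ whenever $|Y|>k$.

We claim that every set $Z$ satisfies
$$g(Z\cup X,z)\le g(B,z)+2\Delta|Z|/k.$$
If $|Z\cup X|\le k$, this follows from the optimality of $B$. Otherwise $|Z|>k/2\ge|X|$, and $g(Z\cup X,z)-g(B,z)\le\varphi(Z\cup X)\le2\Delta|Z|/k$.

Lemma 2.2(a) now gives
$$\Delta/3\le\varphi(X)\le b+2\Delta(1-q)b/k\le b+\Delta/6,$$
so $\Delta\le6b$.

For $0\le i\le i'\le\infty$ we have
$$q^i-q^{i'}=(1-q)\sum_{i\le j<i'}q^j\le\frac{1-q}{1-z}\,(z^i-z^{i'}).$$
Let $A$ be optimal for $q$, and apply this inequality with $i=d_L(A\cup B,v)$ and $i'=d_L(B,v)$. Summing over $v$ and taking expectations,
$$f_k(q)-b\le g(A\cup B,q)-g(B,q)\le\frac{1-q}{1-z}\,\varphi(A)\le\frac{6(1-q)}{1-z}\,b.\qquad\square$$

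Let $\bar c=\max\{c,1/2\}$ and $\kappa=\bar c(1-\bar c)$. Then $\kappa$ is the maximum of $x(1-x)$ on $[c,1]$, and $\kappa\ge(1-c)/4$.

**LEMMA 3.2.** *Every influence graph satisfies $qsr_{G,k}\le\min\{\sqrt{n/k},\,7\sqrt\Gamma\}$ and $qsr_{G,1}\le1+\sqrt{\kappa n}$.*

*Proof.* Given a threshold $T$ and an endpoint $z_0\in[c,1]$, let $z$ be the least point of $[c,z_0]$ with $f_k(z)\ge T$. If there is none, let $z=z_0$. Let $B$ be optimal for $z$. By continuity, $f_k(z)\le T$ whenever $z>c$. For $q\ge z$, the ratio $f_k(q)/g(B,q)$ is at most $f_k(1)/f_k(z)$. This is at most $n/T$ if the threshold is reached, and at most $f_k(1)/f_k(z_0)$ otherwise.

First take $T=\sqrt{nk}$ and $z_0=1$. For $q<z$, the ratio is at most $T/k$. Both $T/k$ and $n/T$ equal $\sqrt{n/k}$.

Next put $R=\sqrt\Gamma$, and take $T=n/(2R)$ and $z_0=1-(1-c)/R$. For $q\ge z$, Lemma 2.1 bounds the ratio by $\max\{2R,2+R\}$. For $c\le q<z$, we have $(1-q)f_k(z)/k\le R/2$ and $(1-q)/(1-z)\le R$. Lemma 3.1 bounds the ratio by $1+6R\le7R$.

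Finally let $k=1$, $T=\sqrt{n/\kappa}$ and $z_0=1$. Then $n/T=\sqrt{\kappa n}$. For $c\le q<z$, put $x=q/z\in[c,1)$ and $t=f_1(z)\in[1,T]$. Each $g(v,\cdot)$ is a polynomial with nonnegative coefficients and constant term 1, so $f_1(q)\le1+x(t-1)$. By Lemma 2.2(b), the ratio is at most
$$\frac{(1-x+xt)\,(x+(1-x)t)}t\le1+x(1-x)t\le1+\sqrt{\kappa n}.\qquad\square$$

**Remark** The example printed in [1, Lemma 3.3] consists of $k$ stars and $k$ lines, all disjoint. For large $n/k$, stars are better at $q=c$ and lines are better at $q=1$, so the two tie at some intermediate quality. At that quality any $k$ roots are optimal, including $\lfloor k/2\rfloor$ star roots together with $\lceil k/2\rceil$ line roots. Hence that graph has $qsr_{G,k}\le3$ for $k\ge2$. The stated lower bound is nevertheless true. We keep the stars and lines of [1] and connect them so that no mixture is ever optimal.

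**LEMMA 3.3.** *As $\Gamma\to\infty$, there are influence graphs on $n$ nodes with $qsr_{G,k}\ge(1-o(1))\sqrt{\kappa n/k}$, uniformly in $n,k,c$.*

*Proof.* Put $N=n/k$ and $P=\kappa N$, so that $P\ge(\Gamma-2)/4\to\infty$. Let $a=\lceil N/\sqrt P\rceil$ and $b=\lfloor N\rfloor-a-4$. Then $a\to\infty$, $a=(1+o(1))N/\sqrt P$ and $b=(1-o(1))N$.

Take $k$ out-stars with $a$ leaves each and $k$ directed lines with $b+1$ nodes each. All their edges have probability 1. Let $A$ and $B$ be the sets of star roots and line roots. Arrange the $2k$ roots in a cyclic order that alternates between $A$ and $B$. For each of the $2k$ consecutive pairs, add a new node with an edge of probability $\eta=1/n$ from each member of the pair. Add isolated nodes to reach $n$ nodes.

A star root has value $1+2\eta q+aq$, and a line root has value $2\eta q+\sum_{j=0}^bq^j$. Every other node has smaller value than a line root. Let $M$ be the larger of the two root values. Subadditivity gives $g(S,q)\le kM$, and $A$ or $B$ attains this bound.

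Equality requires that $S$ consist of roots. It also requires that no two of them be consecutive, since their common out-neighbor would make subadditivity strict. Therefore, at every $q$, no set other than $A$ or $B$ is optimal. Evaluating at $q=1$ and at $q=\bar c$ gives
$$qsr(A)\ge\frac{1+2\eta+b}{1+2\eta+a}=(1-o(1))\sqrt P,\qquad qsr(B)\ge\frac{a\bar c}{2\eta+1/(1-\bar c)}\ge\frac{\sqrt P}{1+2\eta}.\qquad\square$$

Lemmas 3.2 and 3.3 give the following theorem. When $\Gamma$ is bounded, its lower bound is simply $qsr_{G,k}\ge1$.

**THEOREM 3.1.** *For all $1\le k\le n$ and $0<c<1$, the maximum of $qsr_{G,k}$ over influence graphs on $n$ nodes is $\Theta(\sqrt\Gamma)$ and is at most $\sqrt{n/k}$. For $k=1$, it is $(1+o(1))\sqrt{\kappa n}$ as $(1-c)n\to\infty$.*

## 4 Quality Sensitivity of Arbitrary Seed Sets

We now allow any set of $k$ seeds. For the upper bound, we divide the budget into $m$ blocks of size $s=\lfloor k/m\rfloor\ge k/(2m)$ and tune each block to a different quality. Each block serves the qualities from its own up to the next one. When $k$ is small, Lemma 2.2(b) lets the first block also serve the qualities below its own. Thus $k$ seeds cover $k+1$ ranges.

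We allow approximate optimization, for use in Section 5. For $\alpha\ge1$, an *$\alpha$-profile* consists of sets $Y_q$ of size $s$, for $q\in[c,1]$, and a nondecreasing right-continuous function $F$ such that
$$f_s(q)/\alpha\le F(q)\le g(Y_q,q).$$
Maximizing sets $Y_q$, together with $F=f_s$, form a 1-profile.

**Algorithm 1** Ladder$(F,Y,\alpha)$

1. Set $\rho=4\alpha\Gamma^{1/(m+1)}$.
2. For $i=1,\dots,m$, let $q_i$ be the least $q\in[c,1]$ with $F(q)\ge F(1)\rho^{i-m-1}$.
3. Output $S=Y_{q_1}\cup\dots\cup Y_{q_m}$, padded with arbitrary nodes to size $k$.

**LEMMA 4.1.** *Given an $\alpha$-profile, Ladder outputs a set with $qsr(S)\le8\alpha^2\Lambda$.*

*Proof.* Suppose $q\ge q_1$, and let $i$ be the largest index with $q_i\le q$. Then $F(q)\le F(1)\rho^{i-m}\le\rho F(q_i)\le\rho\,g(S,q)$. Hence
$$f_k(q)\le2mf_s(q)\le2m\alpha\rho\,g(S,q)=8\alpha^2\Lambda\,g(S,q).$$

It remains to treat $c\le q<q_1$. If $m=\lceil\ln\Gamma\rceil$, this range is empty. Indeed, $\Gamma\le e^m$ implies
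$$\rho^m\ge\alpha\,4^me^{-m/(m+1)}\,\Gamma\ge2m\alpha\Gamma.$$
Lemma 2.1 then gives $F(1)\le f_s(1)\le2m\Gamma f_s(c)\le\rho^mF(c)$, so $q_1=c$.

Otherwise $m=k$ and $s=1$. For every $q'\in[c,q_1)$ we have $f_1(q')\le\alpha F(q')\le\alpha n\rho^{-k}$. By continuity, the same bound holds for $f_1(q_1)$. Therefore
$$(1-q)f_1(q_1)\le\alpha k\Gamma\rho^{-k}\le\Gamma^{1/(k+1)}.$$
Write $Y_{q_1}=\{v\}$. By Lemma 2.2(b),
$$f_k(q)\le kf_1(q_1)\le k\alpha\,g(v,q_1)\le k\alpha\big(1+\Gamma^{1/(k+1)}\big)g(v,q)\le2\alpha\Lambda\,g(S,q).\qquad\square$$

The lower bound needs many kinds of components, each useful in its own range of qualities. A long line leading to a large star would not work, because one could seed the center of the star. We instead use subdivided binary trees, whose growth is spread evenly along their depth.

**LEMMA 4.2.** *Let $\mu\ge1$ and $\rho\ge64$ be integers with $\Gamma\ge(5\rho)^{\mu+1}$. There is a forest of out-arborescences on $n$ nodes, with all edge probabilities 1, that has the following properties. Its nodes are divided into levels $0,\dots,\mu$, and there are qualities $q_0,\dots,q_\mu\in[c,1]$ and numbers $w_0,\dots,w_\mu>0$ such that $f_k(q_i)\ge kw_i/e$ for all $i$. Moreover, every node $v$ of level $j$ satisfies*
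$$\frac{g(v,q_i)}{w_i}\le2\rho^{-|i-j|}+\frac{16}{\mu\rho}\qquad(0\le i\le\mu).\tag{4.1}$$

*Proof.* **Parameters.** Let $h$ be the least positive integer for which $W=(2^h-1)/h$ is at least $\mu^2\rho$. Then $h\ge10$, and so $2^h\le W^2$. Increasing $h$ by one at most doubles $(2^h-1)/h$, so $W\le2\mu^2\rho$. It follows that $h\le2+4\log_2(\mu\rho)\le\mu\rho$. Define
$$\ell=\left\lceil\frac{\mu\rho}{(1-c)h}\right\rceil,\qquad t_i=h\ell\rho^{i-1},\qquad w_i=Wt_i,\qquad q_i=e^{-1/t_i}.$$
Then $\mu/(1-c)\le t_0\le2\mu/(1-c)$. In particular, $t_i\ge1$ and $q_i\ge1-1/t_0\ge c$.

**The forest.** Level 0 has $k$ out-stars with $\lceil w_0\rceil$ nodes each. Level $j\ge1$ has $k$ copies of the following tree. Take a complete binary out-tree with $2^h-1$ nodes, and replace each node by a directed path with $\ell_j=\ell\rho^{j-1}$ nodes. The last node of each path points to the first nodes of its two child paths, if it has any. This tree has $(2^h-1)\ell_j=w_j$ nodes and depth less than $h\ell_j=t_j$.

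Since $8\mu^3\le4^{\mu+1}$, the number of nodes used is at most
$$2kw_\mu\le\frac{8k\mu^3\rho^{\mu+1}}{1-c}\le\frac{k(4\rho)^{\mu+1}}{1-c}\le\frac{k(\Gamma-2)}{1-c}=n.$$
Add isolated nodes to level 0 to reach $n$ nodes. The $k$ roots of the level-$i$ stars or trees show that $f_k(q_i)\ge kw_iq_i^{t_i}=kw_i/e$.

**Proof of (4.1).** If $j\le i$, the component of $v$ has at most $2w_j=2w_i\rho^{-(i-j)}$ nodes, which suffices.

Let $j>i$, and put $y=\rho^{j-i}$ and $D=2t_i\ln y$. Nodes at distance more than $D$ from $v$ contribute at most $w_jy^{-2}=w_i/y$ to $g(v,q_i)$.

At most $2^{\lceil d/\ell_j\rceil}$ nodes lie at distance exactly $d$ from $v$. Also
$$\frac D{\ell_j}=\frac{2h\ln y}y\le\frac{2h\ln\rho}\rho.$$
Put $\varepsilon=4(\ln\rho)/\rho$. For $\rho\ge64$ we have $\varepsilon\le1/2$ and $(2\rho)^\varepsilon\le4$. So for $d\le D$, the number of nodes at distance $d$ is at most
$$2\cdot2^{D/\ell_j}\le2W^\varepsilon\le2(2\mu^2\rho)^\varepsilon\le8\mu.$$
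Since $\sum_{d\ge0}q_i^d\le2t_i$, the nodes within distance $D$ contribute at most $16\mu t_i=16\mu w_i/W\le16w_i/(\mu\rho)$. □

**LEMMA 4.3.** *In the forest of Lemma 4.2, every set $S$ of $k$ seeds has $qsr(S)\ge\mu/9$. If $\mu=k$, then $qsr(S)\ge k\rho/70$.*

*Proof.* Let $x_j$ be the number of seeds in level $j$. Subadditivity and (4.1) give
$$\frac{g(S,q_i)}{w_i}\le2\sum_jx_j\rho^{-|i-j|}+\frac{16k}{\mu\rho}.\tag{4.2}$$
For each $j$ we have $\sum_{i\ne j}\rho^{-|i-j|}\le2/(\rho-1)$. The average of the right side of (4.2) over $i$ is therefore at most
$$\frac{2k}{\mu+1}\cdot\frac{65}{63}+\frac k{4\mu}\le\frac{3k}\mu.$$
So some $i$ has $f_k(q_i)/g(S,q_i)\ge\mu/(3e)\ge\mu/9$.

Now let $\mu=k$. Put $u_j=\max\{x_j-1,0\}$ and $u=\sum_ju_j$. There are $k+1$ levels and $k$ seeds, so exactly $u+1$ levels contain no seed. The sum of $\sum_ju_j\rho^{-|i-j|}$ over these empty levels $i$ is at most $2u/(\rho-1)$. Hence some empty level $i$ has $\sum_ju_j\rho^{-|i-j|}\le2/(\rho-1)$.

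For this level, $x_i=0$ and $x_j\le1+u_j$ give $\sum_jx_j\rho^{-|i-j|}\le4/(\rho-1)$. By (4.2),
$$\frac{g(S,q_i)}{w_i}\le\frac8{\rho-1}+\frac{16}\rho\le\frac{25}\rho.$$
The ratio at $q_i$ is thus at least $k\rho/(25e)\ge k\rho/70$. □

We can now prove the main theorem.

**THEOREM 4.1.** *Let $1\le k\le n$ and $0<c<1$. Every influence graph on $n$ nodes has $usr_{G,k}\le8\Lambda$. Some forest on $n$ nodes, with all edge probabilities 1, has $usr_{G,k}=\Omega(\Lambda)$. Consequently,*
$$\max_{G:\,|V|=n}usr_{G,k}=\begin{cases}\Theta\big(k\,\Gamma^{1/(k+1)}\big)&\text{if }k\le\ln\Gamma,\\[2pt]\Theta(\log\Gamma)&\text{if }k\ge\ln\Gamma.\end{cases}$$

*Proof.* The upper bound is Lemma 4.1 with $\alpha=1$. For the lower bound, put $\gamma=\Gamma^{1/(k+1)}$.

If $\gamma\ge320$, then $m=k$. Apply Lemma 4.3 with $\mu=k$ and $\rho=\lfloor\gamma/5\rfloor\ge\max\{64,\gamma/6\}$. This gives $usr_{G,k}\ge\Lambda/420$.

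If $\gamma<320$, then $\Gamma^{1/(m+1)}<320$, because either $m=k$ or $\Gamma\le e^m$. So $\Lambda\le320\lceil\ln\Gamma\rceil$. Take $\rho=64$ and $\mu=\lfloor\log_{320}\Gamma\rfloor-1$. If $\mu\ge1$, Lemma 4.3 gives $usr_{G,k}\ge\mu/9=\Omega(\log\Gamma)=\Omega(\Lambda)$. If $\mu<1$, then $\Lambda=O(1)$, and the trivial bound $usr_{G,k}\ge1$ suffices. □

## 5 Ladder Algorithm for IC-N

Computing $f_s$ exactly is NP-hard already at $q=1$ [8]. A profile with constant $\alpha$ is enough, however, and one collection of sampled live graphs provides it for all qualities. We use the theorem of Nemhauser, Wolsey and Fisher [9]: for a monotone submodular function that vanishes on $\emptyset$, the first $s$ greedy choices have at least $1-1/e$ times the value of the best $s$-set.

**THEOREM 5.1.** *Given $G$, $k$, $c$ and $\delta\in(0,1)$, a randomized algorithm using $\mathrm{poly}(n,\log(1/\delta))$ arithmetic operations outputs $k$ seeds that satisfy $qsr(S)=O(\Lambda)$ with probability at least $1-\delta$.*

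*Proof.* Sample $M=\lceil12n\ln(4n^2/\delta)\rceil$ live graphs, and let $\hat g$ be the empirical version of $g$. For each $q$, the function $\hat g(\cdot,q)$ is monotone and submodular.

Let $N_r(S)$ be the expected number of nodes within distance $r$ of $S$. Then
$$g(S,q)=(1-q)\sum_{r=0}^{n-2}q^rN_r(S)+q^{n-1}N_{n-1}(S),$$
and the same identity holds for the empirical quantities. Each sampled count lies in $[0,n]$ and has mean at least $|S|$. By the Chernoff bound, the estimate of $N_r(S)$ has relative error above $1/2$ with probability at most $2e^{-M|S|/(12n)}\le2(\delta/(4n^2))^{|S|}$. Take a union bound over $r$ and all nonempty $S$. With probability at least $1-\delta$,
$$\tfrac12g(S,q)\le\hat g(S,q)\le\tfrac32g(S,q)\quad\text{for all }S\text{ and }q.$$
Assume that this event occurs.

Let $Q=\{c+j(1-c)/n^2:0\le j\le n^2\}$. For nonempty $S$ we have $\partial g/\partial q\le n^2$ and $g\ge1$. So $f_s$ grows by a factor of at most 2 between consecutive points of $Q$.

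For each $z\in Q$, run the greedy algorithm on $\hat g(\cdot,z)$ to obtain an $s$-set $X_z$. Define
$$F(q)=\tfrac23\max_{z\in Q,\ z\le q}\hat g(X_z,z),$$
and let $Y_q$ be a set $X_z$ attaining this maximum. Then $F$ is a nondecreasing right-continuous step function, and $F(q)\le g(Y_q,q)$. Using the largest grid point $z\le q$, we get
$$F(q)\ge\tfrac23\,(1-1/e)\,\tfrac12\,f_s(z)\ge f_s(q)/10.$$
We therefore have a 10-profile, and Lemma 4.1 applies. Every $q_i$ chosen by Ladder lies in $Q$, so all steps take polynomially many operations. □

## 6 Further Questions

Our results are worst-case bounds, and we have not tried to optimize the running time or the constants in Sections 4 and 5. The leading constant in Theorem 3.1 remains open for $k\ge2$. For fixed $c\le1/2$, the coefficient of $\sqrt{n/k}$ lies between $1/2$ and $1$. The forests of Section 4 are directed and can be deep. It would be interesting to find the optimal ratio for undirected graphs and for graphs of small depth.
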